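# Distribution-Free Inference on Shifts and Local Extrema That Adapts to Every Continuous Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_i=f(x_i)+E_i$ with independent errors from an unknown continuous distribution $G$, about which nothing else is assumed. We consider procedures that are valid in finite samples under hypotheses of stochastic ordering. For two samples of equal size that differ by a shift $\theta$, we construct one test that needs $(1+o(1))\log(1/\alpha)/K_G(\theta)$ observations per sample as its level $\alpha$ tends to zero, uniformly in $G$ and $\theta$. Here $K_G$ is an explicit information. No valid test needs asymptotically fewer, even if it knows $G$ and $\theta$, and no rank test comes uniformly within a constant factor. Applied locally, the test yields simultaneous confidence intervals for local extrema. For equidistant design and a peak of order $\gamma$ their length is $O_p(\rho_n)$, where $n\rho_nK_G(\rho_n^\gamma)\asymp1$. For every $G$ this is the minimax rate among valid procedures.

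**Keywords and phrases.** adaptive test, estimated scores, isotonic regression, modality, multiscale testing, stochastic order

## 1 Introduction

Consider independent observations $Y_1,\dots,Y_n$ with continuous distribution functions $G_1,\dots,G_n$, attached to design points $x_1<\dots<x_n$. We write $P\le_{\rm st}Q$ if $P\ge Q$ pointwise. The array $\mathbf G=(G_i)_i$ is called increasing or decreasing on an interval if it is so in this order. The main example is

$$Y_i=f(x_i)+E_i,\qquad E_1,\dots,E_n\ \text{independent with continuous distribution function }G. \tag{1.1}$$

Dümbgen (2002) showed that local rank tests give simultaneous finite-sample statements about the monotonicity of $\mathbf G$, and hence about the local extrema of $f$. Their validity requires no further assumption. Their power, however, depends on how well a score function chosen in advance suits $G$. How much can a procedure with this kind of validity learn under a given $G$, and can one procedure achieve this for all $G$?

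We start with the basic local problem. Let $Y_1,\dots,Y_d\sim P$ and $Z_1,\dots,Z_d\sim Q$ be independent, with $d\ge2$. Call a test *valid* if its level is at most $\alpha$ for all continuous $P\ge_{\rm st}Q$. The alternative is $P=G$, $Q=G(\cdot-\theta)$ with $\theta>0$.

Let $\mathcal Q$ be the class of nondecreasing, right-continuous functions $q:\mathbb R\to[-1,1]$. For a distribution function $F$ put

$$L_F(q,\theta):=\int\log\Big(\big(1-q(x-)\big)\big(1+q(x+\theta)\big)\Big)\,F(dx),\qquad K_G(\theta):=\sup_{q\in\mathcal Q}L_G(q,\theta).$$

Our test obtains its scores by comparing a training sample with shifted copies of itself. Let $X=(X_1,\dots,X_m)$ have empirical distribution function $\hat F$. For $k=1,\dots,2d$, let $\vartheta_k$ be the smallest $\vartheta\ge0$ with $\max_qL_{\hat F}(q,\vartheta)\ge k/d$, and let $q_k$ be a maximizer for $\vartheta=\vartheta_k$ (see Section 4). If there is no such $\vartheta$, put $q_k:=0$. For $0<\epsilon\le1/32$ and $\beta:=1-\epsilon$ define

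$$S_\epsilon(X;Y,Z):=\sum_{k=1}^{2d}\frac1{k(k+1)}\prod_{i=1}^d\big(1-\beta^2q_k(Y_i)\big)\big(1+\beta^2q_k(Z_i)\big).$$

In the two-sample problem we use the first $m_j:=\lceil2^{-j}d\rceil$ of the $Y_i$ for training, and set

$$T:=\sum_{j=5}^{5+\lfloor\log_2d\rfloor}2^{4-j}\,S_{2^{-j}}\big((Y_i)_{i\le m_j};\,(Y_i)_{i>m_j},\,(Z_i)_{i>m_j}\big).$$

**Theorem 1.1** *The test that rejects when $T\ge1/\alpha$ is valid. Consider the alternative given by any continuous $G$ and any $\theta>0$. Put $\tau:=dK_G(\theta)$ and let $0<\epsilon<1$.*

*(a) If $\log(1/\alpha)\le(1-\epsilon)\tau$, this test has power at least $1-C_\epsilon\exp(-\tau/C_\epsilon)$, where $C_\epsilon$ depends on $\epsilon$ only.*

*(b) Every valid test, even one designed for $G$ and $\theta$, has power at most $\alpha+\sqrt{2\tau}$. If $\log(1/\alpha)\ge(1+\epsilon)\tau$, its power is at most $2\alpha^{\epsilon^2/64}$.*

Thus, for any fixed power in $(0,1)$, both our test and the best valid test for $(G,\theta)$ require the sample size

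$$(1+o(1))\,\frac{\log(1/\alpha)}{K_G(\theta)}\qquad\text{as }\alpha\to0,$$

uniformly over all continuous $G$ and all $\theta>0$. At a fixed level, and a fixed power above it, both require a sample size of order $1/K_G(\theta)$. No density, moment, symmetry or shape condition is involved. Theorem 2.2 shows that ranks alone cannot achieve this.

We then return to model (1.1). With Wilcoxon scores and a mild condition on $G$, Dümbgen (2002, Theorem 3.1) localizes an extremum of order $\gamma\le2$ within $O_p((\log n/n)^{1/(2\gamma+1)})$. Keeping his notion of validity, we find the minimax rate for every continuous $G$ and every $\gamma>0$, and attain it with one procedure. This rate is always $O(n^{-1/(2\gamma+1)})$, without a logarithm, and for irregular errors it can be smaller by a power of $n$.

**Earlier work.** Classical adaptive procedures (Beran 1974, Stone 1975) assume finite Fisher information. Hájek (1974) proved that ranks attain the best Bahadur slope at a *fixed* two-sample alternative, whereas in Theorem 1.1 the alternative may vary arbitrarily with $d$. Estimated monotone scores appear in Behnen and Neuhaus (1989). Feng, Kao, Xu and Samworth (2026) identify the best monotone score in regular models, an infinitesimal analogue of the maximizer of $L_G$.

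The closest finite-sample results concern the centre of one symmetric sample. Compton and Valiant (2025) attain the Hellinger two-point rate up to logarithms for mixtures of symmetric log-concave laws, and show that this is impossible for general symmetric unimodal laws. Wang and Gao (2026) attain it up to constants for symmetric unimodal laws with monotone hazard rate, using dyadic quantile gaps of a held-out sample. Proposition 2.1 (b) below is a counterpart of their quantile formula for arbitrary $G$. We can dispense with shape conditions because validity under stochastic ordering replaces the Hellinger distance by $K_G$, which turns out to be always learnable. The statistic $T$ is an e-value (Vovk and Wang 2021). For other e-values for stochastic dominance see Arnold, Choe, Scarsini and Tsetlin (2026).

For modes, the bounds of Shoung and Zhang (2001) and Dümbgen and Walther (2008) contain logarithmic factors, and those of Paul and Kuchibhotla (2025) contain logarithmic or slowly diverging ones. Arias-Castro, Qiao and Zheng (2022) estimate the mode of a density adaptively without such a loss. Cai, Chen and Zhu (2024) give optimal intervals for the minimizer of a convex function in Gaussian noise.

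Section 2 describes $K_G$ and the limitation of ranks, and Section 3 treats local extrema. Computation and examples follow in Sections 4 and 5. Section 6 states the inequalities for estimated scores on which everything rests, and Section 7 contains the proofs.

## 2 The information in a shift

Let $D$ denote Kullback–Leibler divergence, and let $H(P,Q)^2:=\int(\sqrt{dP}-\sqrt{dQ})^2$. For integers $k\ge0$, let $a_k(\theta)$ be the supremum of $G(J)$ over all intervals $J$ of length at most $\theta$ within the lower tail $\{x:G(x)\le2^{-k}\}$. Define $b_k(\theta)$ in the same way for the upper tail $\{x:1-G(x)\le2^{-k}\}$.

**Proposition 2.1** *Let $G$ be continuous, $\theta>0$, $P:=G$ and $Q:=G(\cdot-\theta)$.*

*(a) We have*
$$K_G(\theta)=\min\big\{D(P\|\tilde P)+D(Q\|\tilde Q):\tilde P\ge_{\rm st}\tilde Q\big\}\le2.$$
*There are continuous minimizers for which $H(P,\tilde P)^2$ and $H(Q,\tilde Q)^2$ are at most $K_G(\theta)$.*

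*(b) Up to universal constant factors,*
$$K_G(\theta)\asymp\sum_{k\ge0}2^k\big(a_k(\theta)^2+b_k(\theta)^2\big).$$

*(c) $K_G(\theta)\le2H(P,Q)^2$. If $G$ has a log-concave density, then also $K_G(\theta)\ge H(P,Q)^2/2$.*

Part (a) is a population version of the projection in Brunk, Franck, Hanson and Hogg (1966). Clearly $K_G$ is nondecreasing. Since $a_k$ and $b_k$ are subadditive and $a_0>0$, part (b) gives a universal $c>0$ with

$$K_G(\theta/u)\ \ge\ c\,u^{-2}K_G(\theta)\ >\ 0\qquad(u\ge1,\ \theta>0). \tag{2.1}$$

Our scores use distances between observations and not only their order. The next result shows that some such information is needed.

**Theorem 2.2** *Fix $\alpha\in(0,1)$, and for each $d$ take any valid test that depends only on the ranks of the $2d$ observations. There are continuous distributions $G^{(d)}$ with $dK_{G^{(d)}}(1)\to\infty$ such that the power of these tests against $(G^{(d)},\theta=1)$ is at most $\alpha+o(1)$.*

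Against the same alternatives the power of $T$ tends to one.

## 3 Local extrema

Let $x_i=i/n$ with $n\ge2$, and let $N:=\lceil\log_2n\rceil$. An interval of indices is identified with the real interval spanned by its design points.

We say that an interval $J$ *contains a peak* if, for some $b$, the array $\mathbf G$ is not decreasing on $J\cap(-\infty,b]$ and not increasing on $J\cap[b,\infty)$. In model (1.1) this means that $f(v)>\max\{f(u),f(w)\}$ for some design points $u<v<w$ in $J$. A random family of intervals is *valid* if, for every array $\mathbf G$, all its members contain a peak with probability at least $1-\alpha$. Dümbgen's family $\mathcal M^+(\alpha)$ is valid in this sense. Local minima are handled by changing signs.

**Evidence for a peak.** A *cell of level* $l\ge1$ is a set $\{(a-1)2^l+1,\dots,a2^l\}$ with $a$ an integer. For cells $A,B,W$ of one level, let $S(W;A,B)$ be $S_{1/32}$ applied to the observations with odd index in $W$, $A$ and $B$. For an interval $J$ of indices put

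$$M(J):=\frac12\sum_{l\ge1}\Big(\frac{2^l}{|J|}\Big)^7\sum\min\big\{S(W;A,B),\,S(W';A',B')\big\},$$

where the inner sum runs over all cells $A<W<B<B'<W'<A'$ of level $l$ in $J$. Define $M'(J)$ in the same way with even indices.

**Candidates.** For $x\in\{1,\dots,n\}$ and $j\ge1$, let $V_j(x)$ be the union of the level-$j$ cell containing $x$ and its two neighbours, intersected with $\{1,\dots,n\}$. Put $M_j(x):=M(V_j(x))$, and $M_j(x):=0$ for $j\le0$. For $y\ne x$ let $j(x,y)$ be the largest integer $j$ with $2^{j+3}\le|x-y|$. We say that $y$ *beats* $x$ if

$$M_j(x)\le M_j(y)\quad\text{and}\quad M_j(x)<n^2,\qquad\text{where } j=j(x,y).$$

Let $R(x)$ be the largest distance from $x$ to a point that beats it, or zero if there is none. Go through the points in order of increasing $R$, and keep $x$ as a *candidate* unless an earlier candidate lies within distance $R(x)$. This device is adapted from the tournaments of Birgé (2006).

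**Confirmation.** For a candidate $x$ let $\Delta(x)$ be the distance to the nearest other candidate, or $n$ if there is none. Put

$$\alpha_x:=\frac{\alpha\,\Delta(x)}{2n},\qquad U_j(x):=[x-2^{j+4},x+2^{j+4}]\cap\{1,\dots,n\}.$$

The family $\mathcal M(\alpha)$ consists of all $U_j(x)$, with $x$ a candidate and $1\le j\le N$, such that

$$M'(U_i(x))\ge1/\alpha_x\qquad\text{for all }i=j,\dots,N.$$

Confirming candidate modes on a second half of the sample goes back at least to Genovese, Perone-Pacifico, Verdinelli and Wasserman (2016).

**Theorem 3.1** *The family $\mathcal M(\alpha)$ is valid.*

Now consider model (1.1). Suppose that $[x_o-r,x_o+r]\subset[0,1]$ with $r>0$, that $f$ is nondecreasing on $[x_o-r,x_o]$ and nonincreasing on $[x_o,x_o+r]$, and that

$$\lambda|x-x_o|^\gamma\le f(x_o)-f(x)\le\Lambda|x-x_o|^\gamma\qquad(|x-x_o|\le r) \tag{3.1}$$

with positive constants $\gamma,\lambda,\Lambda$. Elsewhere $f$ is arbitrary. Define

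$$\rho_n:=\inf\{\rho>0:n\rho K_G(\rho^\gamma)\ge1\}.$$

Since $K_G$ is monotone, $n\rho K_G(\rho^\gamma)$ is at least $\rho/\rho_n$ for $\rho>\rho_n$, and at most $\rho/\rho_n$ for $\rho<\rho_n$.

**Theorem 3.2** *There is a constant $C$, depending only on $\gamma,\lambda,\Lambda,r,\alpha$, with the following property. Let $G$ be continuous with $nK_G(1)\ge C\log n$, and let $t\ge C$. With probability at least $1-Ce^{-t/C}-C/n$, the family $\mathcal M(\alpha)$ has a member that contains $x_o$ and has length at most $t\rho_n$.*

For fixed $G$ the condition on $n$ holds eventually, so the length is $O_p(\rho_n)$. By (2.1), $\rho_n=O(n^{-1/(2\gamma+1)})$ for every continuous $G$.

For the converse let $f_\gamma(x):=-2^{\gamma\lceil\log_2|x-1/2|\rceil}$ and $f_\gamma(1/2):=0$. This function satisfies the assumptions above with $x_o=r=1/2$, $\lambda=1$ and $\Lambda=2^\gamma$.

**Theorem 3.3** *Let $f=f_\gamma$, let $G$ be any continuous distribution, and let $0<\delta\le1/2$. For every valid family, even one designed for $f$ and $G$, the probability that some member lies within $[1/2-\delta\rho_n,\,1/2+\delta\rho_n]$ is at most $\alpha+17\sqrt\delta$.*

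So for every $G$, $\rho_n$ is the minimax rate over the peaks (3.1) with $\lambda\le1$ and $\Lambda\ge2^\gamma$. Unlike Theorem 1.1, this statement identifies only the order and not the leading constant.

## 4 Computational aspects

Fix $\vartheta$. Replace $q(x)$ by the value of $q$ at the largest point $X_j+\vartheta\le x$, or by $-1$ if there is none. This cannot decrease $L_{\hat F}(q,\vartheta)$. Hence we maximize a Bernoulli likelihood over $m$ ordered parameters, with label $-1$ for each $X_i$ and label $+1$ for each $X_j+\vartheta$. The solution is the isotonic regression of the labels, which the pool-adjacent-violators algorithm finds in $O(m)$ steps (Robertson, Wright and Dykstra 1988). We take this step function as the maximizer.

The maximum depends on $\vartheta$ only through the set $\{(i,j):X_j+\vartheta<X_i\}$. It is therefore a nondecreasing, right-continuous step function of $\vartheta$, with jumps among the differences $X_i-X_j$. So $\vartheta_k$ is well defined and can be found by bisection, and $T$ takes $O(d^2\log^2d)$ steps.

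The family $\mathcal M(\alpha)$ is computable in polynomial time. Its constants were chosen to keep the proofs short, and we make no claim about its performance in small samples.

## 5 Examples

The following orders, as $\theta\to0$ and $n\to\infty$, follow from Proposition 2.1 and (2.1).

| Error distribution | $K_G(\theta)$ | $\rho_n$ |
|---|---|---|
| finite Fisher information | $\theta^2$ | $n^{-1/(2\gamma+1)}$ |
| triangular | $\theta^2\log(1/\theta)$ | $(n\log n)^{-1/(2\gamma+1)}$ |
| uniform or exponential | $\theta$ | $n^{-1/(\gamma+1)}$ |
| ${\rm Beta}(\nu,\nu)$, $0<\nu<2$ | $\theta^\nu$ | $n^{-1/(\nu\gamma+1)}$ |
| Cantor, with $\nu=\log2/\log3$ | $\theta^\nu$ | $n^{-1/(\nu\gamma+1)}$ |
| normal–uniform mixture | $\theta^2$ | $n^{-1/(2\gamma+1)}$ |

For instance, ${\rm Beta}(\nu,\nu)$ with $\nu\ge1$ has $a_k\asymp\min(2^{-k},\theta2^{-k(1-1/\nu)})$. For $\nu<1$, and for the Cantor law, $a_k\asymp\min(2^{-k},\theta^\nu)$.

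In the last row the squared Hellinger distance is of order $\theta$, yet $a_k,b_k=O(\theta2^{-k}\sqrt{k+1})$. Thus a jump of the density helps a valid test at the end of the support, but these interior jumps do not improve the order. A test that needs to hold its level only for the one given $G$ could exploit them. Our optimality statements do not concern such tests.

## 6 Auxiliary results for estimated scores

Let $\hat G$ be the empirical distribution of $m$ independent observations from a continuous $G$. Put $p(t):=\min\{G(t),1-G(t)\}$ for $t\in[-\infty,\infty]$.

**Proposition 6.1** *For each $\delta\in(0,1)$ there is a constant $C_\delta$ such that, for $z\ge1$, the following holds with probability at least $1-e^{-z}$. For all $t\in[-\infty,\infty]$ and all intervals $J$ with endpoint $t$,*
$$|\hat G(J)-G(J)|\le\delta\,G(J)+C_\delta\,\frac{z+(mp(t))^{1/3}}m.$$

The next inequality is the key to Theorem 1.1. It holds uniformly over all monotone scores and all shifts, and its remainder contains no factor $\log m$.

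**Proposition 6.2** *Let $0<\epsilon\le1/32$ and $\beta=1-\epsilon$. There is a constant $C_\epsilon$ such that, for $z\ge1$, the following holds with probability at least $1-e^{-z}$. For both $(F,F')=(G,\hat G)$ and $(F,F')=(\hat G,G)$, and for all $q\in\mathcal Q$ and $\theta\ge0$ with $L_F(q,\theta)\ge0$,*
$$L_{F'}(\beta q,\theta)\ge(1-2\epsilon)L_F(q,\theta)-C_\epsilon z/m.$$

**Proposition 6.3** *Let $X_1,\dots,X_m$, $Y_1,\dots,Y_d$, $Z_1,\dots,Z_d$ be independent, and let $S:=S_\epsilon(X;Y,Z)$.*

*(a) If $Y_i\ge_{\rm st}Z_i$ for all $i$, then $\mathbb ES\le1$.*

*(b) Let $m\ge\epsilon d$, $\theta>0$, $\eta\ge0$ and $v\in\mathbb R$. Suppose that each observation is a constant plus an error with continuous distribution $G$. Suppose that the constants lie in $[v,v+\eta]$ for the $X_i$, are at most $v$ for the $Y_i$, and are at least $v+\theta+2\eta$ for the $Z_i$. Then, with $\tau:=dK_G(\theta)$ and $C_\epsilon$ depending on $\epsilon$ only,*
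$$\mathbb P\{\log S\le(1-9\epsilon)\tau\}\le C_\epsilon\exp(-\tau/C_\epsilon).$$

## 7 Proofs

Constants may change from line to line. A bound of the form $Ce^{-\tau/C}$ on a probability is trivial for bounded $\tau$, so in proving one we may assume that $\tau$ is large.

**Proof of Proposition 2.1.** (a) Put $\mu:=(P+Q)/2$, and write $dP=(1-g)\,d\mu$ and $dQ=(1+g)\,d\mu$ with $|g|\le1$. Let $q_*$ be the projection of $g$ onto the cone of nondecreasing functions in $L^2(\mu)$. Then

$$\int_{(t,\infty)}(g-q_*)\,d\mu\le0\qquad\text{for all }t. \tag{7.1}$$

If $\phi$ is bounded and Lipschitz and $|u|$ is small, then $q_*+u\phi(q_*)$ is nondecreasing. So $g-q_*$ is orthogonal to $\phi(q_*)$, and it follows that $q_*=\mathbb E_\mu(g\mid q_*)$. In particular we may take $q_*\in\mathcal Q$, we have $\int q_*\,d\mu=0$, and $g=\pm1$ almost everywhere on $\{q_*=\pm1\}$.

With $0/0:=1$ define

$$d\tilde P:=\frac{1-g}{1-q_*}\,d\mu,\qquad d\tilde Q:=\frac{1+g}{1+q_*}\,d\mu.$$

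Both densities have conditional mean one given $q_*$. Hence $\tilde P$ and $\tilde Q$ are continuous probability distributions, and under each of them $q_*$ has the same law as under $\mu$. Moreover,

$$dP=(1-q_*)\,d\tilde P,\qquad dQ=(1+q_*)\,d\tilde Q. \tag{7.2}$$

The density of $\tilde Q-\tilde P$ equals $2(g-q_*)/(1-q_*^2)$ on $\{|q_*|<1\}$, and vanishes elsewhere. Split $(t,\infty)$ into $\{q_*>q_*(t)\}$ and the remainder, on which $q_*$ is constant. Over the first set both this density and $g-q_*$ integrate to zero. By (7.1) the remainder has nonpositive $(\tilde Q-\tilde P)$-measure. Thus $\tilde P\ge_{\rm st}\tilde Q$.

By (7.2), $D(P\|\tilde P)+D(Q\|\tilde Q)=L_G(q_*,\theta)$. Conversely, for any $P'\ge_{\rm st}Q'$ and $q\in\mathcal Q$,

$$\int(1-q)\,dP'\int(1+q)\,dQ'\le1-\Big(\int q\,dP'\Big)^2\le1. \tag{7.3}$$

The variational inequality $\int\phi\,dP\le D(P\|P')+\log\int e^\phi dP'$ now gives $L_G(q,\theta)\le D(P\|P')+D(Q\|Q')$. So $q_*$ is a maximizer and $(\tilde P,\tilde Q)$ is a minimizer. With $\sigma^2:=\int q_*^2\,d\mu\le1$ we obtain

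$$K_G(\theta)=\int\big[(1-q_*)\log(1-q_*)+(1+q_*)\log(1+q_*)\big]\,d\mu\ \in\ [\sigma^2,2\sigma^2]. \tag{7.4}$$

Finally, $|1-\sqrt{1+u}|\le|u|$ and (7.2) bound both squared Hellinger distances by $\sigma^2$.

(b) Write $I^-:=\sum_k2^ka_k^2$ and $I^+:=\sum_k2^kb_k^2$. Both are at most $2$, because $a_k,b_k\le2^{-k}$.

For the lower bound, let $k_0\ge0$ be the smallest integer with $2^{-k_0}\le I^-/2$. Then $\Sigma:=\sum_{k\le k_0}2^ka_k^2\ge I^-/2$. Choose $t_k$ with $P(t_k)\le2^{-k}$ and $P(t_k)-Q(t_k)\ge a_k/2$, and put

$$\chi(x):=\sum_{k\le k_0}2^ka_k1\{x<t_k\}.$$

By the Cauchy–Schwarz inequality, $\chi\le(2^{k_0+1}I^-)^{1/2}\le\sqrt8$. Further, $\int\chi\,d(P-Q)\ge\Sigma/2$ and

$$\int\chi^2dQ\le\int\chi^2dP\le\sum_{k,l\le k_0}(2^{k/2}a_k)(2^{l/2}a_l)\,2^{-|k-l|/2}\le6\Sigma.$$

Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we get $L_G(-\chi/48,\theta)\ge\Sigma/192$. Reflection gives the corresponding bound with $I^+$.

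For the upper bound, note that

$$2\sigma^2=\int q_*\,d(Q-P)=\int\big(P(t)-Q(t)\big)\,dq_*(t).$$

Choose $s_k$ with $\mu((-\infty,s_k])=2^{-k}$ for $k\ge1$, and put $s_0:=\infty$. On $(s_{k+1},s_k]$ we have $P(t)\le2^{1-k}$, and so $P(t)-Q(t)\le a_{k-1}$. By monotonicity, $|q_*|\ge|q_*(s_k)|$ on at least one of $(s_{k+1},s_k]$ and $(s_k,s_{k-1})$. Hence $\sum_{k\ge1}2^{-k}q_*(s_k)^2\le4\sigma^2$. The integral over $(-\infty,s_1]$ is therefore at most

$$\sum_{k\ge1}a_{k-1}\big(|q_*(s_k)|+|q_*(s_{k+1})|\big)\le C\sigma\sqrt{I^-}.$$

In the same way the integral over $(s_1,\infty)$ is at most $C\sigma\sqrt{I^+}$. So $\sigma^2\le C(I^-+I^+)$, and (7.4) completes the argument.

(c) We have $\sigma^2\le\int g^2d\mu$, and the latter integral lies between $H(P,Q)^2/2$ and $H(P,Q)^2$. For a log-concave density the likelihood ratio is monotone, so $q_*=g$. Now apply (7.4). □

**Proof of Proposition 6.1.** By the quantile transformation we may take $G$ uniform on $[0,1]$. Assign to a grid interval $J=(a/m,b/m]$ the depth $h:=\min(b,m-a)$. At most $2h$ grid intervals have depth $h$. Bernstein's inequality gives

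$$\mathbb P\{m|\hat G(J)-G(J)|>\delta mG(J)+C_\delta x\}\le2e^{-x}.$$

Take $x=z+3+3\log h$. These probabilities then sum to at most $4e^{-z-3}\sum_hh^{-2}\le e^{-z}$.

An arbitrary interval $J$ with endpoint $t$ lies between two grid intervals, the smaller one possibly empty, whose lengths differ from $G(J)$ by at most $2/m$. Their depths are at most $1+mp(t)+mG(J)$. Finally,

$$C_\delta\log\big(1+mp(t)+mG(J)\big)\le3C_\delta(mp(t))^{1/3}+\delta mG(J)+C_\delta'.$$

Rescaling $\delta$ gives the assertion. □

**Proof of Proposition 6.2.** We work on the event of Proposition 6.1, with $\delta$ to be chosen in terms of $\epsilon$. Put $\phi:=\beta q$, and let $\nu$ be the Stieltjes measure of $\log(1+\phi)$. Then $L_F(\phi,\theta)=A_F-B_F$, where

$$A_F:=\int F([t-\theta,t])\,\nu(dt)\ge0,\qquad B_F:=-\int\log\big(1-\phi(x-)^2\big)\,F(dx)\ge0.$$

The function $-\log(1-\phi(x-)^2)$ is bounded by $1/\epsilon$, and each of its upper level sets is a union of at most two disjoint half-lines. Proposition 6.1 with $t=\pm\infty$ therefore yields

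$$|B_{\hat G}-B_G|\le\delta B_G+Cz/m.$$

Let $w:=\int\phi^2dG$, so that $w\le B_G$. By monotonicity, $\phi$ increases by at most $2\min(1,\sqrt{w/u})$ over the set $\{t:p(t)>u\}$. Hence

$$\int p^{1/3}\,d\phi\le\int_0^\infty\frac23\,u^{-2/3}\min\big(1,\sqrt{w/u}\big)\,du=6w^{1/3}.$$

Since $\nu\le d\phi/\epsilon$, integrating the bound of Proposition 6.1 against $\nu$ gives

$$|A_{\hat G}-A_G|\le\delta A_G+C\,\frac{z+(mw)^{1/3}}m\le\delta(A_G+B_G)+C'z/m.$$

Take $\delta:=\epsilon^2/256$. Adding the two bounds and rearranging, we find that

$$|A_{\hat G}-A_G|+|B_{\hat G}-B_G|\le\frac{\epsilon^2}{64}(A_F+B_F)+C_\epsilon z/m \tag{7.5}$$

for both $F=G$ and $F=\hat G$.

The shrinkage by $\beta$ now pays for the term $B_F$. The function $\log(1+u)+u^2/8$ is concave on $[-1,1]$ and vanishes at zero. Therefore

$$L_F(\beta q,\theta)\ge\beta L_F(q,\theta)+\frac\epsilon{16}V_F,\qquad V_F:=\int\big(q(x-)^2+q(x+\theta)^2\big)\,F(dx). \tag{7.6}$$

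Also $B_F\le V_F/\epsilon$ and $A_F+B_F=L_F(\beta q,\theta)+2B_F$. So (7.5) implies

$$L_{F'}(\beta q,\theta)\ge\Big(1-\frac{\epsilon^2}{64}\Big)L_F(\beta q,\theta)-\frac\epsilon{32}V_F-C_\epsilon z/m.$$

Inserting (7.6) proves the assertion. □

**Proof of Proposition 6.3.** (a) Given $X$, the factors of each product are independent and nonnegative. By (7.3) each has mean at most one.

(b) Translating $G$, we may assume $v=0$. Write $K:=K_G(\theta)$. Let $\hat G$ be the empirical distribution of the training errors $E_i$, so that $E_i\le X_i\le E_i+\eta$. Apply Proposition 6.2 with $z:=\epsilon^2\tau/C_\epsilon$. Then $z\ge1$ for large $\tau$, and $C_\epsilon z/m\le\epsilon K$. We work on the resulting event, which depends only on $X$.

With the maximizer $q_*$ from the proof of Proposition 2.1,

$$L_{\hat F}\big(\beta q_*(\cdot-\eta),\theta+\eta\big)\ge L_{\hat G}(\beta q_*,\theta)\ge(1-3\epsilon)K.$$

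Thus $\vartheta_k\le\theta+\eta$ for $k:=\lfloor(1-3\epsilon)\tau\rfloor$, and this $k$ lies in $\{1,\dots,2d\}$. Put $\theta':=\theta+2\eta$. Since $X_i\ge E_i$ and $X_i+\vartheta_k\le E_i+\theta'$,

$$L_{\hat G}(q_k,\theta')\ge L_{\hat F}(q_k,\vartheta_k)\ge k/d.$$

A second application of Proposition 6.2 shows that $q:=\beta q_k$ satisfies

$$L_G(q,\theta')\ge(1-6\epsilon)K-1/d. \tag{7.7}$$

Let $\Pi$ be the $k$-th product in $S$, and condition on $X$. By monotonicity of $q$, we have $\log\Pi\ge\sum_{i\le d}\xi_i$, where the $\xi_i$ are independent copies of

$$\xi:=\log\big(1-\beta q(E')\big)+\log\big(1+\beta q(E''+\theta')\big)$$

and $E',E''\sim G$ are independent. Let $V_G$ be as in (7.6) for $(q,\theta')$. Since $|\log(1+\beta u)|\le|u|/\epsilon$ on $[-1,1]$, we have $|\xi|\le2/\epsilon$ and $\mathbb E\xi^2\le2V_G/\epsilon^2$. For $s:=\epsilon^3/32$, inequality (7.6) gives

$$\mathbb Ee^{-s\xi}\le1-s\,\mathbb E\xi+s^2\,\mathbb E\xi^2\le1-s\beta L_G(q,\theta').$$

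With (7.7) this yields $\mathbb E(\Pi^{-s}\mid X)\le\exp(1-s(1-7\epsilon)\tau)$. By Markov's inequality, $\log\Pi>(1-8\epsilon)\tau$ except with conditional probability $e^{1-s\epsilon\tau}$. For large $\tau$ we also have $\log(k(k+1))\le\epsilon\tau$, and the assertion follows. □

**Proof of Theorem 1.1.** Under the null hypothesis $\mathbb ET\le1$ by Proposition 6.3 (a), so the test is valid.

(a) Fix $j\ge5$ with $\epsilon':=2^{-j}\le\epsilon/12$. For large $\tau$ the $j$-th term occurs in $T$, because $d\ge\tau/2$. Apply Proposition 6.3 (b) to this term with $\eta=0$. Since $(d-m_j)K_G(\theta)\ge(1-\epsilon')\tau-2$, we obtain

$$\log T\ge(1-10\epsilon')\tau-2-j\ge(1-\epsilon)\tau$$

with the stated probability.

(b) A valid test has level $\alpha$ under $\tilde P^d\otimes\tilde Q^d$. The squared Hellinger distance of this law from the alternative is at most $2\tau$. Total variation is bounded by $H$, and this gives the first claim.

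By (7.2) the likelihood ratio of the alternative to this null law is $\Gamma=\prod_i(1-q_*(Y_i))(1+q_*(Z_i))$. For $|u|\le1$ and $0\le s\le1$,

$$(1+u)^{1+s}\le1+u+s(1+u)\log(1+u)+s^2u^2,$$

because $e^x\le1+x+x^2$ for $x\le1$ and $(1+u)\log^2(1+u)\le u^2$. Together with (7.4), this shows that $\mathbb E\,\Gamma^s\le\exp((s+2s^2)\tau)$ under the alternative.

Put $\tau':=\log(1/\alpha)/(1+\epsilon)\ge\tau$ and $s:=\epsilon/8$. The power is at most

$$\alpha e^{(1+\epsilon/2)\tau'}+\mathbb P\{\log\Gamma>(1+\epsilon/2)\tau'\}\le e^{-\epsilon\tau'/2}+e^{-\epsilon^2\tau'/32}\le2\alpha^{\epsilon^2/64}.\qquad\square$$

**Proof of Theorem 2.2.** Let $d$ be large, $\tau:=\frac12\log\log d$ and $\ell:=\lfloor\frac12\log_2d\rfloor$. The Haar functions

$$\phi_k:=2^{k/2}\big(1_{(2^{-k-1},2^{-k}]}-1_{(0,2^{-k-1}]}\big),\qquad1\le k\le\ell,$$

are orthonormal on $[0,1]$ and have mean zero. Let $F_k$ have the density $1+\sqrt{\tau/d}\,\phi_k$, which is at least $1/2$. Then $F_k(u)\le u$.

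Let the first sample be uniform, and draw the second from $F_k$ with $k$ uniformly random. Relative to two uniform samples, the likelihood ratio has second moment

$$1+\frac{(1+\tau/d)^d-1}\ell\le1+\frac{e^\tau}\ell\to1.$$

So for some $k$ the given test has power at most $\alpha+o(1)$ against $F_k$. Replacing $F_k$ by $F(u):=(1-d^{-2})F_k(u)+d^{-2}u^2$ changes the power by at most $1/d$.

The map $F$ is an increasing homeomorphism of $[0,1]$ with $F(u)<u$ on $(0,1)$. Let $G$ map $[0,1]$ linearly and increasingly onto $[F(1/2),1/2]$, and extend it to $\mathbb R$ by the rule $G(t-1)=F(G(t))$. Then $G$ is a continuous, strictly increasing distribution function. It transforms samples from $G$ and $G(\cdot-1)$ into samples from the uniform law and from $F$, without changing their ranks.

Finally, $a_{k+1}(1)\ge u-F(u)$ at $u=2^{-k-1}$. Hence $2^{k+1}a_{k+1}(1)^2\ge\tau/(4d)$, and Proposition 2.1 (b) gives $dK_G(1)\ge c\tau\to\infty$. □

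**Proof of Theorem 3.1.** Suppose that $J$ contains no peak, and consider a term of $M(J)$. Either $\mathbf G$ is decreasing from $A$ through $B$, or it is increasing from $B'$ through $A'$. By Proposition 6.3 (a) the minimum has mean at most one. There are at most $(|J|/2^l)^6$ terms of level $l$, so the weights sum to at most one. Thus

$$\mathbb EM(J)\le1\quad\text{and}\quad\mathbb EM'(J)\le1\qquad\text{if }J\text{ contains no peak}. \tag{7.8}$$

Condition on the observations with odd index. They determine the candidates and the levels $\alpha_x$. For a candidate $x$, let $j_0\le N$ be the largest level for which $U_{j_0}(x)$ contains no peak, if there is one. An interval $U_j(x)$ without a peak can be reported only if $M'(U_{j_0}(x))\ge1/\alpha_x$. By (7.8) this has probability at most $\alpha_x$. Since $\sum_x\Delta(x)\le2n$, the levels sum to at most $\alpha$. □

**Proof of Theorem 3.2.** Constants may now depend on $\gamma,\lambda,\Lambda,r,\alpha$. Let $o$ be an integer nearest to $nx_o$, and put $\tau_j:=2^jK_G((2^j/n)^\gamma)$. Note that $\tau_{j+1}\ge2\tau_j$.

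**Claim 3.2.** *There are constants $c_0,C_0>0$ such that the following holds. Let $1\le j\le N$, and let $J$ be an interval of at most $2^{j+6}$ indices that contains $[o-2^j,o+2^j]\cap\{1,\dots,n\}$. Then*
$$\mathbb P\{\log M(J)\le c_0\tau_j\}\le C_0e^{-c_0\tau_j},$$
*and the same is true of $M'(J)$.*

We first derive the theorem. Let $k$ be the largest integer with $2^k\le\min(tn\rho_n,rn)/128$. Since $K_G\le2$, we have $n\rho_n\ge1/2$, and the assumption $nK_G(1)\ge C\log n$ forces $n$ to be large. So $k\ge1$ when $C$ is large. By the definition of $\rho_n$ and by (2.1),

$$\tau_k\ge\min\{t/256,\ c\,nK_G(1)\}.$$

Taking $C$ large, we may therefore assume that

$$c_0\tau_k\ge\log\frac4{\alpha r},\qquad c_0\tau_j\ge2\log n\quad\text{whenever }2^{j+5}>rn. \tag{7.9}$$

It suffices to bound the failure probability by a constant multiple of $e^{-c_0\tau_k}+1/n$.

Consider three statements about the observations with odd index.

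1. $\log M_j(o)>c_0\tau_j$ for all $k\le j\le N$.
2. $\log M_j(y)\le c_0\tau_j$ whenever $j=j(o,y)\ge k$ and $2^{j+5}\le rn$.
3. Every window $V_j(y)$, $1\le j\le N$, with $M_j(y)\ge n^2$ contains a peak.

By the Claim, the first statement fails with probability $O(e^{-c_0\tau_k})$. For each $j$ the second involves at most 18 distinct windows. Each lies on one side of $x_o$ and within distance $r$ of it, so it contains no peak. By (7.8) the second statement also fails with probability $O(e^{-c_0\tau_k})$. The third involves at most $2n$ windows and fails with probability at most $2/n$.

Suppose that all three hold. By the first two statements and (7.9), no point $y$ with $j(o,y)\ge k$ beats $o$. Thus $R(o)<2^{k+3}$, and some candidate $\hat x$ satisfies $|\hat x-o|<2^{k+3}$.

Next we bound $\Delta(\hat x)$ from below. If $x$ and $y$ are distinct candidates, then $|x-y|>\max\{R(x),R(y)\}$, so neither beats the other. Hence $M_j(x)\ge n^2$ and $M_j(y)\ge n^2$ for $j=j(x,y)$. By the third statement, both $V_j(x)$ and $V_j(y)$ contain a peak. These windows lie within distance $|x-y|/4$ of $x$ and $y$ respectively, so they are disjoint.

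Apply this to $\hat x$ and the nearest other candidate, if there is one. One of the two windows does not contain $x_o$. Since it contains a peak, it must extend beyond $[x_o-r,x_o+r]$. Consequently,

$$rn<\tfrac12+2^{k+3}+\tfrac54\Delta(\hat x).$$

It follows that $\Delta(\hat x)\ge rn/2$ and $\alpha_{\hat x}\ge\alpha r/4$. This is also true if $\hat x$ is the only candidate.

Given the observations with odd index, the Claim applies to $M'(U_j(\hat x))$ for every $j\ge k$. By (7.9), all these statistics exceed $1/\alpha_{\hat x}$ except with probability $O(e^{-c_0\tau_k})$. In that case $U_k(\hat x)\in\mathcal M(\alpha)$. This interval contains $x_o$ and has length at most $2^{k+5}/n\le t\rho_n$. □

**Proof of Claim 3.2.** Since $\tau_j\le2^{j+1}$, we may assume that $2^j$ is large. Put

$$w:=\min(2^{j-1}/n,\,r),\qquad\Theta:=\lambda(w/2)^\gamma/2,$$

so that $w\asymp2^j/n$. Choose $\zeta\le1/16$, depending only on $\gamma,\lambda,\Lambda$, such that

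$$\Lambda(2\zeta w)^\gamma\le\Theta,\qquad8\zeta\Lambda w^\gamma\le\Theta/3.$$

Let $2^l$ be the largest power of two not exceeding $\zeta nw$. To the left of $x_o$ choose cells of level $l$ as follows.

- Take $B$ within distance $2\zeta w$ of $x_o$. By (3.1), $f\ge f(x_o)-\Theta$ on $B$.
- Take $A$ at distance between $3w/4$ and $w$.
- At least $1/(8\zeta)$ cells lie at distance between $w/2$ and $3w/4$. On them $f\le f(x_o)-2\Theta$. By monotonicity the oscillations of $f$ on these cells sum to at most $\Lambda w^\gamma$. Take $W$ among them with oscillation at most $\Theta/3$.

With $v:=\min_Wf$ we have $f\le v$ on $A$ and $f\ge v+\Theta$ on $B$. So Proposition 6.3 (b) applies to $S(W;A,B)$, with $\theta=\eta=\Theta/3$ and $m=d=2^{l-1}$. By (2.1), $dK_G(\Theta/3)\ge c\tau_j$.

Choose $B',W',A'$ to the right of $x_o$ in the same way. All six cells lie in $J$, and their weight $(2^l/|J|)^7/2$ in $M(J)$ is bounded below by a positive constant. The Claim follows. □

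**Proof of Theorem 3.3.** Let $w$ be the power of two in $[\delta\rho_n,2\delta\rho_n)$, and put $J:=[1/2-w,1/2+w]$ and $K:=K_G(w^\gamma)$. Then $w<\rho_n$, so $nwK\le2\delta$.

Let $v_0<\dots<v_p$ be the values of $f_\gamma$ at the design points in $J$, and let $P_m:=G(\cdot-v_m)$. These values differ by at most $w^\gamma$. The value $v_m$ occurs only within distance $2^{-m}w$ of $1/2$. For $m\ge1$, the value $v_{m-1}$ occurs at a distance between $1/(2n)$ and $2^{1-m}w$, whence $4nw2^{-m}\ge1$. So for $m\ge1$ the value $v_m$ occurs at most $2nw2^{-m}+1\le6nw2^{-m}$ times.

We construct continuous distributions with the reverse order,

$$F_0\ge_{\rm st}F_1\ge_{\rm st}\dots\ge_{\rm st}F_p,\qquad H(F_m,P_m)\le2m\sqrt K.$$

Put $F_0:=P_0$. Given $F_m$, take the minimizers $\tilde P\ge_{\rm st}\tilde Q$ of Proposition 2.1 (a) for the pair $(P_m,P_{m+1})$. Define

$$\psi(x):=\begin{cases}\tilde Q^{-1}(u)&\text{if }x=\tilde P^{-1}(u)\text{ for some }u\in(0,1),\\ x&\text{otherwise.}\end{cases}$$

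Then $\psi(x)\le x$, the map $\psi$ is at most two-to-one, and it carries $\tilde P$ to $\tilde Q$. Let $F_{m+1}$ be the image of $F_m$ under $\psi$. It is continuous and satisfies $F_{m+1}\le_{\rm st}F_m$. Since taking images does not increase Hellinger distance,

$$H(F_{m+1},P_{m+1})\le H(F_m,\tilde P)+H(\tilde Q,P_{m+1})\le H(F_m,P_m)+2\sqrt K.$$

Now replace $P_m$ by $F_m$ at all design points in $J$. Within $J$ the new array is decreasing to the left of $1/2$ and increasing to the right of it, so no subinterval of $J$ contains a peak. Under the new array, a valid family therefore has a member inside $J$ with probability at most $\alpha$. The squared Hellinger distance between the two joint laws is at most

$$\sum_{m\ge1}6nw2^{-m}\cdot4m^2K=144\,nwK\le288\,\delta.$$

Hence their total variation distance is at most $17\sqrt\delta$. □
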